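# FINITE-TIME DISCOVERY BY CONSTRAINT-AWARE ADAPTIVE PENALTIES WITHOUT DIRECTION COVERAGE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Constraint-aware Adaptive Penalty (CAP) selects the minimum-norm penalty vector under which no archived program outranks the best feasible one. Its existing guarantee has no iteration bound and assumes *asymptotic direction coverage*, a property of the infinite run that turns out to be equivalent to the guarantee itself. We analyze CAP without this assumption, for compact continuous problems with $K$ constraints, an exact penalty, and an oracle returning one penalized global maximizer per iteration. If the optimal value is Lipschitz under small relaxations of the constraints, unmodified CAP finds an exact optimum in $O(K2^K)$ iterations for fixed problem constants, and $2^K$ iterations can be necessary. Without the Lipschitz condition, CAP may never improve its feasible solution, already for $K=2$. It still reaches a point with at least the optimal objective and violation below $\varepsilon$ in $O((\log\log(1/\varepsilon))^{K-1})$ iterations, and this order is tight for every fixed $K\ge2$. Flooring nonzero violations at $\varepsilon$ gives exact discovery within the same bound. For batch oracles, we prove explicit rates under either a global Lipschitz condition or the floor.

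## 1 INTRODUCTION

Evolutionary search guided by large language models usually ranks programs by one scalar score (Novikov et al., 2025; Cemri et al., 2026). A constrained task must therefore fold its violations into that score. CAP (Anonymous, 2026) does this with one penalty per constraint, recomputed from the archive by a quadratic program (QP). Taking the minimum-norm solution keeps promising infeasible programs in competition.

The main theorem for CAP states that, with an exact inner search, a constrained optimum is found after finitely many iterations. It assumes that if the penalty vectors are unbounded, then their smallest coordinates are unbounded too. The update does nothing to enforce this, because a minimum-norm solution can lower one coordinate as soon as another takes over its role. Moreover, the assumption holds exactly on the runs where the conclusion holds (Appendix A.5). The theorem thus leaves open which problems CAP solves, how long it takes, and whether it can fail.

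We answer these questions by studying how far the penalty can move. Over any stretch of iterations, its displacement is bounded by the difficulty of the hardest counterexample in that stretch, regardless of the stretch's length. A hard counterexample consequently occupies one penalty coordinate until another of comparable or greater difficulty arrives. At most $K-1$ coordinates can be occupied while the oracle keeps returning infeasible points. This limits the run to the states of a counter, and we construct problems on which CAP behaves like that counter.

Our contributions, all for compact continuous problems with an exact penalty, are the following:

1. We prove finite-time discovery for unmodified single-output oracle CAP under a coordinatewise Lipschitz condition on the value function. The condition follows from standard constraint qualifications. The dependence of our bound on $K$ is tight up to a factor $O(K)$.
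2. With no further condition, we show that the worst-case time for single-output oracle CAP to reach violation below $\varepsilon$ is $\Theta((\log\log(1/\varepsilon))^{K-1})$ for fixed $K\ge2$ and fixed problem constants. The upper bound implies the earlier finite-time theorem. The lower bound shows that its coverage assumption cannot simply be deleted.
3. We show that a violation floor restores exact finite-time discovery on all these problems. We also give rates for batch oracles under the floor or the global form of the Lipschitz condition.

## 2 RELATED WORK

The closest work is Anonymous (2026), which introduces CAP and proves finite-time discovery for single-output oracles and asymptotic optimality for batch oracles. Both results assume direction coverage and neither gives a rate. We use its formulation and its observation that the QP feasible sets are nested while the feasible frontier stays fixed. Our difficulty score is the $\ell_1$ analogue of the score in its alpha-relaxation heuristic.

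Finite termination is known for other penalty updates. Multiplying a positive penalty vector by a fixed factor terminates whenever the penalty function is exact; see Dolgopolik (2022), who also studies adaptive vector updates. Burachik et al. (2013) obtain finite termination for a modified subgradient method, and Cordova et al. (2022) apply bundle methods to augmented Lagrangian duals. The general theorem of Dolgopolik (2024) derives asymptotic convergence once infeasibility is known to vanish. These results do not determine the behavior of the minimum-norm update.

Our analysis borrows several standard ideas. Exact penalization is equivalent to calmness of the value function (Burke, 1991), and Lipschitz stability of that function under the Mangasarian–Fromovitz condition is classical (Gauvin & Dubeau, 1982). Measuring progress by squared projection distances is familiar from level methods (Lemaréchal et al., 1995) and cutting-plane training (Tsochantaridis et al., 2005). Exponential examples that traverse a cube go back to Klee & Minty (1972). Such lower bounds are also known for Wolfe's minimum-norm-point method (De Loera et al., 2020; Disser & Mosis, 2026), which discards points that CAP would retain. To our knowledge, the bounds for CAP below are new.

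## 3 FORMULATION AND THEORY

### 3.1 Problem Formulation

We maximize $f(x)$ over $x\in\mathcal X$ subject to $\mathbf v(x)\le0$, where $\mathbf v$ has $K$ components. Write $\mathcal F$ for the feasible set, $f^*$ for the optimal value, and $\mathbf u(x)=[\mathbf v(x)]_+$. The fitness under a penalty $\boldsymbol\lambda\in\mathbb R_+^K$ is
$$F_{\boldsymbol\lambda}(x)=f(x)-\boldsymbol\lambda^\top\mathbf u(x).$$

### 3.2 CAP Update

**Definition 1** (CAP; Anonymous, 2026). Start from a finite archive $X_0$ containing a feasible point. At iteration $i\ge0$, let $c_i=\max\{f(x):x\in X_i\cap\mathcal F\}$ and
$$\boldsymbol\lambda_i=\arg\min\{\|\boldsymbol\lambda\|_2^2:\ \boldsymbol\lambda\ge0,\ F_{\boldsymbol\lambda}(x)\le c_i\ \text{ for all }x\in X_i\}.\tag{1}$$
The inner search returns a finite set $B_i\subset\mathcal X$, and $X_{i+1}=X_i\cup B_i$. A *batch oracle* returns a set containing a global maximizer $y_i$ of $F_{\boldsymbol\lambda_i}$. A *single-output oracle* returns $B_i=\{y_i\}$.

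The QP has a unique solution, since its feasible set is closed, convex, and contains all large multiples of $\mathbf 1$.

### 3.3 Theory Overview

Our first assumption is equivalent to the standing assumption of Anonymous (2026).

**Assumption 1.** *The set $\mathcal X\subset\mathbb R^n$ is compact, $f$ and $\mathbf v$ are continuous, and $\mathcal F\ne\varnothing$. For some $A>0$,*
$$f(x)\le f^*+A\|\mathbf u(x)\|_1\qquad\text{for all }x\in\mathcal X.\tag{2}$$

Let $U>0$ bound $\|\mathbf u\|_1$ on $\mathcal X$, and put $\Delta=f^*-c_0$. We assume $\Delta>0$, since otherwise $X_0$ already contains an optimum.

For $\mathbf b\in\mathbb R_+^K$, define the value function $p(\mathbf b)=\max\{f(x):x\in\mathcal X,\ \mathbf v(x)\le\mathbf b\}$. Let $\mathbf b^{-k}$ be $\mathbf b$ with its $k$th entry set to zero. Inequality (2) bounds the cost of removing all violations together. The next assumption bounds the cost of removing one.

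**Assumption 2** (Coordinatewise Lipschitz condition). *There are $M>0$ and $\sigma\in(0,\infty]$ such that*
$$p(\mathbf b)-p(\mathbf b^{-k})\le Mb_k\qquad\text{for all }k\text{ and all }\mathbf b\ge0\text{ with }\|\mathbf b\|_1<\sigma.$$

This holds whenever $p$ is Lipschitz near the origin of $\mathbb R_+^K$. Proposition A.1 verifies it in four settings:

- convex problems with a Slater point, with $\sigma=\infty$;
- Lipschitz objectives with affine constraints on a polytope, with $\sigma=\infty$;
- Lipschitz objectives with $C^1$ constraints on a convex $\mathcal X$, under the Mangasarian–Fromovitz condition at the global optima;
- semialgebraic problems, for almost every satisfiable choice of constraint thresholds.

The first result replaces direction coverage by this condition on the problem data.

**Theorem 1** (Finite-time discovery with an explicit bound). *Under Assumptions 1 and 2, let $\rho=\max\{M,\,A+\Delta/\sigma\}$. With a single-output oracle, CAP has a constrained global optimum in $X_N$ for some*
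$$N\le2^K\left(1+K\Big(\frac{\rho U}{\Delta}\Big)^2\right).$$

The second result needs neither direction coverage nor Assumption 2. For $\varepsilon>0$, set
$$m_\varepsilon=\Big\lceil\log_2\log_2\Big(2+\frac{\Delta}{A\varepsilon}\Big)\Big\rceil,\qquad T(\varepsilon)=\left(1+81K^2\Big(\frac{AU}{\Delta}\Big)^2\right)\big(16^Km_\varepsilon\big)^{K-1}.$$

**Theorem 2** (Rate under exact penalization alone). *Under Assumption 1, for every $\varepsilon>0$, CAP with a single-output oracle has an iteration $i\le T(\varepsilon)$ with*
$$f(y_i)\ge f^*\qquad\text{and}\qquad\|\mathbf u(y_i)\|_1<\varepsilon.$$
*The same holds if each single output merely satisfies $F_{\boldsymbol\lambda_i}(y_i)\ge f^*$. In that form, $\mathcal X$ may be any set, provided that $f^*$ is attained, (2) holds, and $\|\mathbf u\|_1\le U$.*

The third result allows arbitrary additional points in each batch.

**Theorem 3** (Rate for batch-oracle CAP). *Under Assumption 1 and Assumption 2 with $\sigma=\infty$, CAP with a batch oracle satisfies $c_N\ge f^*-\delta$ whenever $\delta>0$ and $N\ge(2+MU/\delta)^K$.*

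Appendix A contains the proofs.

## 4 CAP WITH A VIOLATION FLOOR

Theorem 2 shows that long runs require extremely small nonzero violations. These can be removed by changing how violations are reported. For $0<\varepsilon\le U$, define
$$\mathbf u^\varepsilon(x)=\begin{cases}\mathbf 0,&x\in\mathcal F,\\ \max\{1,\ \varepsilon/\|\mathbf u(x)\|_1\}\,\mathbf u(x),&x\notin\mathcal F.\end{cases}$$
*Floored CAP* uses $\mathbf u^\varepsilon$ in both the fitness and the QP. It has the same feasible set and constrained optima, keeps the minimum-norm update, and needs no knowledge of $A$, $\Delta$, or $f^*$.

**Theorem 4** (Exact discovery by floored CAP). *Under Assumption 1, fix $0<\varepsilon\le U$ and let $G=\sqrt K(A+\Delta/\varepsilon)$. Floored CAP satisfies $\|\boldsymbol\lambda_i\|_2\le G$ at every iteration. Moreover:*

*(a) With a single-output oracle, $y_i$ is a constrained global optimum for some $i\le T(\varepsilon)$.*

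*(b) With a batch oracle, $c_N\ge f^*-\delta$ whenever $\delta>0$ and $N\ge(2+GU/\delta)^K$.*

The floor need not tend to zero for exactness. A very small floor is also inexpensive: for fixed $K$ and problem constants, $\varepsilon=2^{-2^m}$ costs $O(m^{K-1})$ iterations in part (a).

## 5 WORST-CASE INSTANCES

The following results show that the factor $2^K$ in Theorem 1 and the exponent $K-1$ in Theorems 2 and 4(a) are necessary. Both use a single-output oracle whose maximizer is unique at every iteration, so tie-breaking plays no role.

**Theorem 5** (Exponential dependence on the number of constraints). *For every $K\ge1$, there is a problem with linear $f$ and $\mathbf v$ on a polytope in $\mathbb R^{K+1}$ such that Assumptions 1 and 2 hold with $A=U=\Delta=1$, $M=2$, and $\sigma=\infty$, and the first $2^K-1$ outputs of CAP are infeasible.*

On this instance CAP needs $2^K$ oracle calls, while Theorem 1 gives the bound $(1+4K)2^K$.

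**Theorem 6** (Nontermination and tightness of the rate). *For every $K\ge2$, there is a problem with linear $f$ and $\mathbf v$ on a compact convex subset of $\mathbb R^{K+1}$ such that Assumption 1 holds with $A=U=\Delta=1$ and:*

*(a) every output of CAP is infeasible, so $c_i=f^*-1$ for all $i$;*

*(b) for some $\gamma_K>0$ and all sufficiently small $\varepsilon$, at least the first $\gamma_K(\log\log(1/\varepsilon))^{K-1}$ outputs have $\|\mathbf u\|_1\ge\varepsilon$, and CAP floored at $\varepsilon$ produces these same outputs.*

This instance also has a Lipschitz objective and a global error bound, which are the sufficient conditions for exact penalization in Anonymous (2026, Theorem B.1). Both constructions are in Appendix B.

## 6 DISCUSSION AND CONCLUSION

Exact penalization alone does not make oracle CAP terminate. It does give a rate that is a power of $\log\log(1/\varepsilon)$, and we have determined that power. A coordinatewise Lipschitz value function, or a violation floor, gives exact discovery with an explicit bound.

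These are statements about an idealized inner search, and they give no guarantee for a finite-budget language model. The constant in $T(\varepsilon)$ is exponential in $K^2$. We do not claim that this constant, the dependence on $U/\Delta$, or the batch rates are optimal. The lower bounds concern CAP specifically, since geometric scaling of all penalties avoids them by giving up the minimum-norm choice. Finally, Theorem 5 is exponential in $K$, but its instance also has a description of exponential size.

## AI USE STATEMENT

The results, proofs, and text were produced by an AI system. The proofs have not been formally verified by machine, and no experiments are reported.

## A COMPLETE THEORY AND PROOFS

### A.1 Setup and Common Properties

Comparison with a constrained optimum shows that every oracle maximizer satisfies
$$F_{\boldsymbol\lambda_i}(y_i)\ge f^*.\tag{A.1}$$
In particular, $f(y_i)\ge f^*$, and a feasible $y_i$ is optimal.

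**Proposition A.1** (Sufficient conditions). *Let $\mathcal X$ be compact, $f$ and $\mathbf v$ continuous, and $\mathcal F\neq\varnothing$. Assumption 2 implies (2). It holds in each of the following cases, with $\sigma=\infty$ in (a) and (b).*

*(a) $\mathcal X$ is convex, $f$ is concave, each $v_k$ is convex, and $\mathbf v(\hat x)<0$ for some $\hat x\in\mathcal X$.*

*(b) $\mathcal X$ is a polytope, $\mathbf v$ is affine, and $f$ is Lipschitz.*

*(c) $\mathcal X$ is convex, $f$ is Lipschitz, and $\mathbf v$ is $C^1$ near $\mathcal X$. For every global optimum $x^*$, some $\hat x\in\mathcal X$ satisfies $\nabla v_j(x^*)^\top(\hat x-x^*)<0$ for all $j$ with $v_j(x^*)=0$.*

*In addition, if $\mathcal X$, $f$, and $\mathbf v$ are semialgebraic, then Assumption 2 holds for the constraints $\mathbf v-\boldsymbol\tau\le0$ for almost every $\boldsymbol\tau\in\mathbb R^K$ for which they are satisfiable.*

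*Proof.* If $\|\mathbf u(x)\|_1<\sigma$, setting the coordinates to zero one at a time gives $f(x)\le p(\mathbf u(x))\le f^*+M\|\mathbf u(x)\|_1$. Otherwise $f(x)-f^*\le(\max f-f^*)\|\mathbf u(x)\|_1/\sigma$. This proves (2).

(a) Choose $\gamma>0$ with $\mathbf v(\hat x)\le-\gamma\mathbf 1$, and let $x$ attain $p(\mathbf b)$. For $t=b_k/(b_k+\gamma)$, convexity gives $\mathbf v((1-t)x+t\hat x)\le\mathbf b^{-k}$. By concavity, the loss in objective is at most $b_k(\max f-f(\hat x))/\gamma$.

(b) Hoffman (1952) shows that for each matrix $D$ there is a constant $H$ such that
$$\operatorname{dist}(x,\{x':Dx'\le g\})\le H\|[Dx-g]_+\|_1$$
for all $x$ and all $g$ for which the system is solvable. The system describing $\{x'\in\mathcal X:\mathbf v(x')\le\mathbf b^{-k}\}$ is solvable and its matrix does not depend on $\mathbf b$. A point attaining $p(\mathbf b)$ violates at most one row, by at most $b_k$. The Lipschitz property of $f$ finishes the argument.

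(c) Suppose the claim fails. After passing to a subsequence, there are a fixed $k$ and vectors $\mathbf b^s\to0$ with $b_k^s>0$ and
$$\big(p(\mathbf b^s)-p((\mathbf b^s)^{-k})\big)/b^s_k\to\infty.$$
We may also assume that points $x^s$ attaining $p(\mathbf b^s)$ converge to some $x^*$. This limit is feasible and has objective at least $f^*$, so it is optimal.

Choose $\hat x$ and $\gamma>0$ with $\nabla v_j(x^*)^\top(\hat x-x^*)\le-2\gamma$ for all active $j$. Put $\tilde x^s=x^s+(b_k^s/\gamma)(\hat x-x^s)$. For large $s$, this point lies in $\mathcal X$ and satisfies the inactive constraints strictly. The mean value theorem gives $v_j(\tilde x^s)\le v_j(x^s)-b_k^s$ for active $j$. Hence $\mathbf v(\tilde x^s)\le(\mathbf b^s)^{-k}$. Since $f(x^s)-f(\tilde x^s)=O(b_k^s)$, we have a contradiction.

Finally, the function $\boldsymbol\tau\mapsto\max\{f(x):x\in\mathcal X,\ \mathbf v(x)\le\boldsymbol\tau\}$ is semialgebraic on its domain. By $C^1$ cell decomposition (van den Dries, 1998, Chapter 7), it is $C^1$ on an open subset of $\mathbb R^K$ whose complement in the domain has dimension less than $K$. It is Lipschitz near every point of this open set. □

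**Lemma A.1** (Violated constraints have bounded penalties). *Under Assumption 2, let $y$ maximize $F_{\boldsymbol\lambda}$ and satisfy $\|\mathbf u(y)\|_1<\sigma$. Then $u_k(y)>0$ implies $\lambda_k\le M$.*

*Proof.* Put $\mathbf b=\mathbf u(y)$, and let $x$ attain $p(\mathbf b^{-k})$. Since $\mathbf u(x)\le\mathbf b^{-k}$ and $p(\mathbf b)\ge f(y)$,
$$F_{\boldsymbol\lambda}(y)\ge F_{\boldsymbol\lambda}(x)\ge f(y)-Mb_k-\boldsymbol\lambda^\top\mathbf b^{-k}=F_{\boldsymbol\lambda}(y)+(\lambda_k-M)b_k.\qquad\square$$

### A.2 Single-Output Oracle

Throughout this subsection, suppose that $y_0,\dots,y_{N-1}$ are infeasible. Then $c_i=c_0$ for $i\le N$, and the QP feasible sets are nested up to iteration $N$. For $i<N$, define the direction and difficulty of the output by
$$\mathbf q_i=\frac{\mathbf u(y_i)}{\|\mathbf u(y_i)\|_1},\qquad d_i=\frac{f(y_i)-c_0}{\|\mathbf u(y_i)\|_1}.$$
The vector $\mathbf q_i$ is a probability vector, and $y_i$ adds the inequality $\boldsymbol\lambda^\top\mathbf q_i\ge d_i$ to the QP. From (2) and (A.1), for $i<l\le N$,
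$$\boldsymbol\lambda_i^\top\mathbf q_i\le A,\qquad d_i\le A+\frac{\Delta}{\|\mathbf u(y_i)\|_1},\qquad\boldsymbol\lambda_l^\top\mathbf q_i\ge d_i\ge\boldsymbol\lambda_i^\top\mathbf q_i+\frac{\Delta}{\|\mathbf u(y_i)\|_1}.\tag{A.2}$$

**Lemma A.2** (Locality). *Let $0\le s<l\le N$, and suppose that $d_i\le r$ for all $s\le i<l$. Then*
$$\|\boldsymbol\lambda_l-\boldsymbol\lambda_s\|_2\le\sqrt K\,r\qquad\text{and}\qquad l-s\le K(rU/\Delta)^2.$$

*Proof.* Let $\boldsymbol\lambda'$ be the componentwise maximum of $\boldsymbol\lambda_s$ and $r\mathbf 1$. Violations are nonnegative, so $\boldsymbol\lambda'$ satisfies all inequalities from $X_s$. It satisfies the later ones because $\boldsymbol\lambda'^\top\mathbf q_i\ge r\ge d_i$. Minimality of $\boldsymbol\lambda_l$ gives
$$\|\boldsymbol\lambda_l\|_2^2\le\|\boldsymbol\lambda'\|_2^2\le\|\boldsymbol\lambda_s\|_2^2+Kr^2.\tag{A.3}$$
For $i<i'\le N$, the point $\boldsymbol\lambda_i$ is the projection of the origin onto a convex set containing $\boldsymbol\lambda_{i'}$. Therefore
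$$\|\boldsymbol\lambda_{i'}-\boldsymbol\lambda_i\|_2^2\le\|\boldsymbol\lambda_{i'}\|_2^2-\|\boldsymbol\lambda_i\|_2^2.\tag{A.4}$$
Together these prove the first claim. Since $\|\mathbf q_i\|_2\le1$, (A.2) gives $\|\boldsymbol\lambda_{i+1}-\boldsymbol\lambda_i\|_2\ge\Delta/U$. Summing (A.4) over consecutive iterations and using (A.3) proves the second. □

*Proof of Theorem 1.* Call an iteration $i<N$ *hard* if $d_i>\rho$. By (A.2), a hard iteration has $\|\mathbf u(y_i)\|_1<\sigma$. Lemma A.1 then gives $\lambda_{i,k}\le M$ on the support of $\mathbf q_i$.

If hard iterations $i<l$ had the same support, we would obtain $\boldsymbol\lambda_l^\top\mathbf q_i\le M<d_i$, contrary to (A.2). There are therefore at most $2^K-1$ hard iterations. The others form at most $2^K$ consecutive stretches, and Lemma A.2 bounds the length of each. Thus
$$N\le2^K-1+2^KK(\rho U/\Delta)^2.$$
The first feasible output has index at most this number. It is optimal and belongs to the next archive. □

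For Theorem 2, suppose in addition that $\|\mathbf u(y_i)\|_1\ge\varepsilon$ for every $i<N$. Write $m=m_\varepsilon\ge1$ and define
$$r_n=(9\sqrt K)^{2^n}\quad(n\ge0),\qquad\mathbf z_i=\mathbf 1+\boldsymbol\lambda_i/A.$$
The *level* of iteration $i<N$ is the least $n\ge0$ with $d_i\le Ar_n$. By (A.2), $d_i/A\le1+\Delta/(A\varepsilon)\le r_m$, so all levels are at most $m$.

**Lemma A.3** (Multiplicative growth). *If iteration $i$ has level $n\ge1$ and $i<l\le N$, then $z_{l,k}>(r_{n-1}/2)\,z_{i,k}$ for some $k$.*

*Proof.* By (A.2), $\mathbf z_i^\top\mathbf q_i\le2$ and $\mathbf z_l^\top\mathbf q_i\ge d_i/A>r_{n-1}$. The claim follows because $\mathbf q_i\ge0$. □

Call $i<l$ a *record at time $l$* if no iteration strictly between $i$ and $l$ has a higher level than $i$. Let $a_n(l)$ be the number of such records of level $n$.

**Lemma A.4** (Structure of the records). *For every $0\le l<N$:*

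*(a) $a_0(l)\le81K^2(AU/\Delta)^2$;*

*(b) $a_n(l)\le3^K$ for every $n\ge1$;*

*(c) the set $\{n\ge1:a_n(l)>0\}$ is covered by $K-1$ pairs $\{n,n+1\}$ with $1\le n\le m$.*

*Proof.* (a) All iterations from the earliest level-zero record up to $l-1$ have level zero. Apply Lemma A.2 with $r=Ar_0$.

(b) All iterations from the earliest level-$n$ record up to $l-1$ have level at most $n$. By Lemma A.2, any two level-$n$ records $i,i'$ satisfy $|z_{i,k}-z_{i',k}|\le\sqrt K\,r_n$ for every $k$. These coordinates are at least one, so their ratio is at most
$$1+\sqrt K\,r_{n-1}^2\le(r_{n-1}/2)^3,$$
where we used $r_{n-1}\ge9\sqrt K$. The vectors $(\log z_{i,k})_{k=1}^K$ of these records therefore lie in a union of $3^K$ closed cubes of side $\log(r_{n-1}/2)$. By Lemma A.3, no cube contains two of them.

(c) Let $i$ be a record of level $n\ge1$, and choose $k$ from Lemma A.3. Then $z_{l,k}>r_{n-1}/2$ and $z_{l,k}\ge2z_{i,k}$. Lemma A.2 gives
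$$z_{l,k}\le2(z_{l,k}-z_{i,k})\le2\sqrt K\,r_n.$$
Hence some coordinate of $\mathbf z_l$ belongs to
$$J_n=\big(r_{n-1}/2,\ 2\sqrt K\,r_n\big].$$
Since $r_{n+1}/2>2\sqrt K\,r_n$, a number belongs to at most two of these intervals, and their indices are consecutive.

The output $y_l$ is itself infeasible, so $\mathbf z_l^\top\mathbf q_l\le2$. At least one coordinate of $\mathbf z_l$ is thus at most $2$ and belongs to no $J_n$. Each of the other $K-1$ coordinates accounts for at most one pair. □

*Proof of Theorem 2.* Suppose iteration $l$ has level $n$. Passing from time $l$ to time $l+1$ increases $a_n$ by one and leaves $a_{n'}$ unchanged for $n'>n$. The vector $(a_m(l),\dots,a_0(l))$ therefore increases strictly in lexicographic order. In particular, the times $0,\dots,N-1$ give distinct vectors.

By Lemma A.4, such a vector is determined by $a_0$, a list of $K-1$ pairs, and the entries on those pairs. Consequently,
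$$N\le\left(1+81K^2\Big(\frac{AU}{\Delta}\Big)^2\right)m^{K-1}(3^K+1)^{2(K-1)}\le T(\varepsilon).$$
The first output with violation below $\varepsilon$ thus has index at most $T(\varepsilon)$. Its objective is at least $f^*$ by (A.1). We used only (2), (A.1), and the bound $U$, which proves the last assertion. □

### A.3 Batch Oracle

**Lemma A.5.** *Consider batch CAP with $\|\mathbf u\|_1\le U$. Suppose that (A.1) holds and that $u_k(y_i)>0$ always implies $\lambda_{i,k}\le G$. Then $c_N\ge f^*-\delta$ whenever $N\ge(2+GU/\delta)^K$.*

*Proof.* Suppose $c_N<f^*-\delta$. For $i<l\le N$, the QP and (A.1) give
$$F_{\boldsymbol\lambda_l}(y_i)\le c_l<F_{\boldsymbol\lambda_i}(y_i)-\delta.$$
Hence $(\boldsymbol\lambda_l-\boldsymbol\lambda_i)^\top\mathbf u(y_i)>\delta$. Some $k$ in the support of $\mathbf u(y_i)$ then satisfies $\lambda_{l,k}>\lambda_{i,k}+\delta/U$, and $\lambda_{i,k}\le G$ by hypothesis.

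Apply the map
$$t\mapsto\min\{\lfloor tU/\delta\rfloor,\ \lfloor GU/\delta\rfloor+1\}$$
to every coordinate. The images of $\boldsymbol\lambda_i$ and $\boldsymbol\lambda_l$ differ in coordinate $k$. Thus $\boldsymbol\lambda_0,\dots,\boldsymbol\lambda_N$ have distinct images, and $N+1\le(2+GU/\delta)^K$. □

*Proof of Theorem 3.* By Lemma A.1, Lemma A.5 applies with $G=M$. □

### A.4 Violation Floor

*Proof of Theorem 4.* Each coordinate of $\mathbf u^\varepsilon$ is continuous on the relatively open infeasible set, nonnegative everywhere, and zero on $\mathcal F$. It is therefore lower semicontinuous, so the floored fitness attains its maximum. Also $\mathbf u^\varepsilon\ge\mathbf u$ and $\|\mathbf u^\varepsilon\|_1\le U$. The constants $A$ and $U$ remain valid, as does (A.1).

Every infeasible $x$ has $\|\mathbf u^\varepsilon(x)\|_1\ge\varepsilon$, which gives
$$f(x)-(A+\Delta/\varepsilon)\|\mathbf u^\varepsilon(x)\|_1\le f^*-\Delta\le c_i.$$
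Thus $(A+\Delta/\varepsilon)\mathbf 1$ is feasible for every QP, and $\|\boldsymbol\lambda_i\|_2\le G$. Part (b) follows from Lemma A.5.

For (a), apply the last assertion of Theorem 2 to $\mathbf u^\varepsilon$. An output with floored violation below $\varepsilon$ is feasible, and hence optimal. □

### A.5 Remarks on Direction Coverage

A penalty sequence has direction coverage if
$$\limsup_i\|\boldsymbol\lambda_i\|_2=\infty\quad\Longrightarrow\quad\limsup_i\min_k\lambda_{i,k}=\infty.$$

Theorem 2 implies Theorem 1 of Anonymous (2026). If no single output is feasible, Theorem 2 gives outputs with arbitrarily small violation. By (A.2), the penalties are then unbounded while $\min_k\lambda_{i,k}\le A$ for all $i$. Coverage therefore fails.

Conversely, once an optimum is in the archive, $A\mathbf 1$ is feasible for every later QP. The penalties are bounded and coverage holds vacuously. For single-output CAP under Assumption 1, coverage is thus equivalent to finite-time discovery.

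Our batch results use different hypotheses from Theorem 2 of Anonymous (2026) and do not subsume it. Since a single output is also a batch, Theorem 6 shows that coverage cannot be deleted from that theorem either.

## B WORST-CASE INSTANCE DEFINITIONS AND PROOFS

In both constructions, points are pairs $(\phi,\mathbf b)\in\mathbb R\times\mathbb R_+^K$, with $f(\phi,\mathbf b)=\phi$ and $\mathbf v(\phi,\mathbf b)=\mathbf b$. The initial archive contains only the origin, so $c_0=0$ and $\boldsymbol\lambda_0=\mathbf 0$. The search space is the convex hull of a compact set of generators. The fitness is linear on this hull, so a unique maximizer among the generators is the unique maximizer overall.

### B.1 Solving the Frontier QP

**Lemma B.1.** *Let $\mathbf w_1,\dots,\mathbf w_d\in\mathbb R_+^K$ have distinct pivot coordinates $j_1,\dots,j_d$. Suppose that numbers $R_a\ge12K$ satisfy*
$$w_{a,j_a}=R_a^{-1},\qquad w_{a,k}\le R_a^{-2}\ \ (k\ne j_a),\qquad w_{a,j_b}\le R_b^{-2}\ \ (b\ne a).$$
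*For any $\beta_1,\dots,\beta_d\in[1,2]$, there are $\zeta_a\in[1/2,\beta_a]$ such that*
$$\boldsymbol\mu=\sum_b\zeta_bR_b^2\mathbf w_b$$
*satisfies $\boldsymbol\mu^\top\mathbf w_a=\beta_a$ for all $a$. This vector is the minimum-norm solution of the inequalities $\boldsymbol\lambda^\top\mathbf w_a\ge\beta_a$, and remains so after adding any inequalities that it satisfies.*

*Proof.* Write the matrix with entries $R_b^2\mathbf w_b^\top\mathbf w_a$ as $I+E$. Separating coordinate $j_b$ from the others gives
$$0\le E_{ab}\le\frac1{R_b}+\|\mathbf w_a\|_1\le\frac1{R_b}+\frac2{R_a}\le\frac1{4K}.$$
Since $d\le K$, each row sum of $E$ is at most $1/4$. The map $\boldsymbol\zeta\mapsto\boldsymbol\beta-E\boldsymbol\zeta$ is a contraction in the maximum norm and sends $[0,2]^d$ into $\prod_a[1/2,\beta_a]$. Its fixed point gives the required coefficients.

Any solution $\boldsymbol\lambda$ of the inequalities has $\boldsymbol\lambda^\top\boldsymbol\mu\ge\|\boldsymbol\mu\|_2^2$, and hence $\|\boldsymbol\lambda\|_2\ge\|\boldsymbol\mu\|_2$. □

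### B.2 A Binary Counter

*Proof of Theorem 5.* **Instance.** Put $R_k=(12K)^{4^k}$ for $1\le k\le K$. For $Z\subseteq\{1,\dots,K\}$, define
$$w^Z_k=\begin{cases}0,&k\notin Z,\\1/R_k,&k=\min Z,\\4/R_k,&k\in Z,\ k>\min Z,\end{cases}\qquad h_Z=\sum_{k\in Z}\frac1{R_k},\qquad\xi_Z=(1+h_Z,\mathbf w^Z).$$
The linear maps $\Pi_k(\phi,\mathbf b)=(\phi-2b_k,\mathbf b^{-k})$ are idempotent and commute. Write $\Pi_S$ for their composition over $k\in S$. Let $\mathcal X$ be the convex hull of the origin and all points $\Pi_S\xi_Z$.

This polytope is closed under each $\Pi_k$, so Assumption 2 holds with $M=2$ and $\sigma=\infty$. The inequality $\phi\le1+\|\mathbf b\|_1$ holds at the origin and at every $\xi_Z$, and each $\Pi_k$ preserves it. Since $\xi_\varnothing=(1,\mathbf 0)$, we have $f^*=\Delta=1$ and may take $A=U=1$.

For $0\le i\le2^K-1$, let $Z_i$ be the positions of the zeros in the $K$-bit expansion of $i$, with position $1$ least significant. We prove by induction that $y_i=\xi_{Z_i}$. This suffices, because $Z_i\neq\varnothing$ for $i<2^K-1$.

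**The penalty.** Assume the claim for all $s<i$. The QP inequalities are $\boldsymbol\lambda^\top\mathbf w^{Z_s}\ge1+h_{Z_s}$ for $s<i$. For $k\notin Z_i$, the set
$$Z(k)=\{k\}\cup\{k'\in Z_i:k'>k\}$$
equals $Z_s$ for some $s<i$. Apply Lemma B.1 to the vectors $\mathbf w^{Z(k)}$, with pivots $k$ and right-hand sides $1+h_{Z(k)}$. Each vector vanishes at the other pivots, and its off-pivot entries are at most $4R_k^{-4}$. The hypotheses therefore hold, and the resulting vector satisfies
$$\mu_k\ge R_k/2\quad(k\notin Z_i),\qquad\mu_k\le8KR_1^{-2}\le1/8\quad(k\in Z_i).\tag{B.1}$$
For $i=0$, we take $\boldsymbol\mu=\mathbf 0$.

Consider any $s<i$, and let $k$ be the highest bit at which $s$ and $i$ differ. Then $k\in Z_s\setminus Z_i$. If $k=\min Z_s$, then $Z_s=Z(k)$ and its inequality holds with equality. Otherwise,
$$\boldsymbol\mu^\top\mathbf w^{Z_s}\ge(R_k/2)(4/R_k)=2\ge1+h_{Z_s}.$$
Hence $\boldsymbol\lambda_i=\boldsymbol\mu$.

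**The output.** For each $Z$,
$$\max_SF_{\boldsymbol\mu}(\Pi_S\xi_Z)=1+\sum_k\psi_k(Z),$$
where $\psi_k(Z)=1/R_k-\min\{\mu_k,2\}w_k^Z$ for $k\in Z$, and $\psi_k(Z)=0$ otherwise. Note that $\psi_k(Z)\in[-7/R_k,1/R_k]$ depends only on $Z\cap\{1,\dots,k\}$.

Let $Z\ne Z_i$, and let $k$ be the least element of their symmetric difference. The terms with index below $k$ agree. By (B.1), $\psi_k(Z_i)-\psi_k(Z)\ge1/(2R_k)$. The terms above $k$ change the difference by at most $8KR_k^{-4}<1/(2R_k)$. Thus $Z_i$ is strictly better than $Z$.

Applying any $\Pi_k$ with $k\in Z_i$ strictly lowers the fitness, because $\mu_k<2$. The other maps fix $\xi_{Z_i}$, whose fitness is at least $1$. It is therefore the unique maximizer. □

### B.3 A Counter with $K-1$ Digits

We now prove Theorem 6. Each node of an infinite tree contributes one counterexample. The path to the current node describes the occupied penalty coordinates, and decreasing weights force the oracle to visit the nodes in order.

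**The tree.** The root is the empty sequence. The other nodes are the integer sequences
$$t_1>t_2>\dots>t_d\ge1,\qquad1\le d\le K-1,\qquad t_e\ge\lceil t_1/2\rceil+e\quad(2\le e\le d).$$
A node's parent is obtained by deleting its last entry, and that entry is the node's *level*. Order siblings by increasing level. Every non-root subtree is finite.

Number the nodes $0,1,2,\dots$ in preorder, with the root numbered $0$. Write $t(a)$ for the level of node $a\ge1$. Let $Q_a$ consist of $a$ and its non-root ancestors, with $Q_0=\varnothing$. We use two properties.

**(T1)** For $a\ge1$, we have $Q_a\setminus\{a\}\subseteq Q_{a-1}$, and every node in $Q_{a-1}\setminus Q_a$ has level below $t(a)$. Indeed, $a-1$ is either the parent of $a$ or lies in the subtree of its preceding sibling.

**(T2)** If $l$ is a proper descendant of $i$, then $t(l+1)>t(i+1)$. Indeed, $i+1$ is the first child of $i$. The lower bounds on the entries $t_e$ make its level smaller than that of every other proper descendant of $i$. If $l+1$ is not such a descendant, it is a later sibling of a node in $Q_i$, so its level exceeds $t(i)>t(i+1)$.

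**Weights and scales.** Let $\pi(a)\ge1$ be the postorder rank of $a$ among the non-root nodes. Put $\theta_a=16^{-\pi(a)}$ for $a\geq1$, and $\theta_0=1/16$. Along $Q_i$, the weights decrease by a factor of at least $16$ at each step toward the root. Also:

**(T3)** If $i\ge1$ and $l>i$ is not a descendant of $i$, then $\theta_l\le\theta_i/16$.

Choose $\Gamma\ge12K$ so large that $16^{(2t)^{K-1}}\le\Gamma^{4^t/2}$ for all integers $t\ge1$. Set $R_a=\Gamma^{4^{t(a)}}$, so that
$$t(b)>t(a)\quad\Longrightarrow\quad R_b\ge R_a^4.$$
At most $n^{K-1}$ non-root nodes have first entry at most $n$, and they precede all other non-root nodes in both orders. The first entry of node $a$ is at most $2t(a)$. The same bound holds for node $a-1$ unless it is the root. Hence
$$\min\{\theta_a,\theta_{a-1}\}\ge R_a^{-1/2}\qquad(a\ge1),\tag{B.2}$$
and $R_a\to\infty$.

**The instance.** Inductively choose a pivot
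$$j_a\in\{1,\dots,K\}\setminus\{j_b:b\in Q_{a-1}\}.$$
This is possible because $|Q_{a-1}|\le K-1$. By (T1), pivots along any path are distinct. Define
$$w_{a,k}=\begin{cases}1/R_a,&k=j_a,\\ \theta_b/R_b^2,&k=j_b\text{ for some }b\in Q_a\setminus\{a\},\\ \theta_a/R_a^2,&\text{otherwise},\end{cases}\qquad h_a=\frac{4\theta_{a-1}}{R_a},\qquad\xi_a=\frac{(1,\mathbf w_a)}{1-h_a}.$$
Let $\mathcal X$ be the convex hull of the origin, $(1,\mathbf 0)$, and all $\xi_a$. Since $\xi_a\to(1,\mathbf 0)$, the set of generators is compact, and so is $\mathcal X$.

We have $h_a\le1/(4R_a)$ and $1/R_a\le\|\mathbf w_a\|_1\le2/R_a$. Therefore every point of $\mathcal X$ satisfies
$$0\le\phi\le1+\|\mathbf b\|_1,\qquad\|\mathbf b\|_1\le1.$$
Assumption 1 holds with $f^*=A=U=\Delta=1$. The feasible point $(\min\{\phi,1\},\mathbf 0)$ is within $\ell_1$ distance $2\|\mathbf b\|_1$ of $(\phi,\mathbf b)$, which gives the error bound mentioned in Section 5.

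While the frontier value is zero, the QP inequality of $\xi_a$ is exactly $\boldsymbol\lambda^\top\mathbf w_a\ge1$.

**Lemma B.2** (Penalty along the traversal). *For $i\ge1$, let $\boldsymbol\mu$ be the minimum-norm nonnegative solution of $\boldsymbol\lambda^\top\mathbf w_a\ge1$, $1\le a\le i$. Then*
$$\tfrac12R_b\le\mu_{j_b}\le2R_b\quad(b\in Q_i),\qquad\tfrac12\theta_i\le\mu_k\le2\theta_i\quad\text{for all other }k.\tag{B.3}$$
*Moreover, $\boldsymbol\mu^\top\mathbf w_{i+1}\le3\theta_i/R_{i+1}$.*

*Proof.* Ancestors have larger scales, so the vectors $\mathbf w_b$, $b\in Q_i$, satisfy the hypotheses of Lemma B.1. With all right-hand sides equal to one, we obtain
$$\boldsymbol\mu=\sum_{b\in Q_i}\zeta_bR_b^2\mathbf w_b,\qquad\zeta_b\in[1/2,1].$$
Its coordinate $j_b$ lies in $[R_b/2,R_b+K]$. Each non-pivot coordinate equals $\sum_{b\in Q_i}\zeta_b\theta_b$, which lies in $[\theta_i/2,2\theta_i]$. This gives (B.3).

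We check that this vector satisfies the remaining inequalities. Let $1\le a<i$ with $a\notin Q_i$. Let $b$ be the node of $Q_a\setminus Q_i$ nearest the root. By the definition of preorder, $b$ has a later sibling $b'\in Q_i$.

The coordinate $k=j_{b'}$ is not the pivot of any node in $Q_a\cap Q_i$. Thus $w_{a,k}$ is either $1/R_a$ or $\theta_e/R_e^2$ for some $e\in Q_a\setminus Q_i$. All these nodes have scale at most $R_b$, so (B.2) gives $w_{a,k}\ge R_b^{-3}$. Consequently,
$$\boldsymbol\mu^\top\mathbf w_a\ge\frac{R_{b'}}{2R_b^3}\ge\frac{R_b}2>1.$$
By Lemma B.1, $\boldsymbol\mu$ is the required minimum-norm solution.

Finally, let $a=i+1$. We bound the contribution of each coordinate to $\boldsymbol\mu^\top\mathbf w_a$.

- The coordinate $j_a$ is not a pivot of $Q_i$, so it contributes at most $2\theta_i/R_a$.
- A coordinate $j_b$ with $b\in Q_a\setminus\{a\}$ contributes at most $2/R_b\le2R_a^{-4}$.
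- Every other coordinate has $\mu_k\le2R_a^{1/4}$ by (T1) and (B.3), and $w_{a,k}\le R_a^{-2}$.

Since $R_a^{1/4}\ge\Gamma\ge2K$, the last two classes together contribute at most
$$2KR_a^{-7/4}\le R_a^{-3/2}\le\theta_i/R_a,$$
where the last step is (B.2). □

*Proof of Theorem 6.* We show by induction that $y_i=\xi_{i+1}$ is the unique maximizer at iteration $i$. Suppose the earlier outputs were $\xi_1,\dots,\xi_i$. Then $\boldsymbol\lambda_i$ is zero if $i=0$, and is given by Lemma B.2 otherwise. Put
$$g_a=F_{\boldsymbol\lambda_i}(\xi_a)-1=\frac{h_a-\boldsymbol\lambda_i^\top\mathbf w_a}{1-h_a}.$$
In both cases $\boldsymbol\lambda_i^\top\mathbf w_{i+1}\le3\theta_i/R_{i+1}$, so
$$g_{i+1}\ge\theta_i/R_{i+1}\ge R_{i+1}^{-3/2}>0.$$
Thus $\xi_{i+1}$ beats both feasible generators. It also beats each $\xi_a$ with $a\le i$, whose fitness is at most zero by the QP. It remains to consider $a=l+1$ with $l>i$.

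If $l$ is a descendant of $i$, then (T2) gives
$$g_a\le2h_a\le\frac1{2R_a}\le\frac1{2R_{i+1}^4}<g_{i+1}.$$

If $l$ is not a descendant of $i$, then $i\ge1$, and every coordinate of $\boldsymbol\lambda_i$ is at least $\theta_i/2$ by (B.3). Using (T3),
$$\boldsymbol\lambda_i^\top\mathbf w_a\ge\frac{\theta_i}{2R_a}\ge\frac{8\theta_l}{R_a}>h_a,$$
so $g_a<0$. This completes the induction. Every $\xi_a$ is infeasible, which proves (a).

For (b), let $n=\lfloor\log_4\log_\Gamma(1/\varepsilon)\rfloor$. The nodes with first entry at most $n$ are visited first, and each satisfies
$$\|\mathbf u(\xi_a)\|_1\ge1/R_a\ge\Gamma^{-4^n}\ge\varepsilon.$$
Every $(K-1)$-element subset of $\{\lceil n/2\rceil+K,\dots,n\}$, listed in decreasing order, is such a node. For small $\varepsilon$, their number is
$$\binom{\lfloor n/2\rfloor-K+1}{K-1}\ge\gamma_K\big(\log\log(1/\varepsilon)\big)^{K-1}$$
for a constant $\gamma_K>0$.

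Flooring at $\varepsilon$ leaves the violations of these outputs unchanged and can only lower the fitness of other points. By induction, floored CAP has the same penalties and the same unique maximizers throughout these iterations. □
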